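# A Short Proof of the Error Bounds for I-DREM Estimation of Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**: Glushchenko and Lastochkin (2021) bounded the error of a switched I-DREM estimator for a linear regression whose regressor, disturbance, parameters and first two parameter derivatives are bounded. We give a shorter proof from two facts: any two solutions of the estimation law approach each other exponentially, and a solution started at the true parameters stays near them for one time window. One telescoping sum then bounds the error both on windows where the extended regressor is exciting and on windows where the scalar regressor stays below the switching threshold. The printed theorem needs four corrections: a disturbance constant, a gain condition, and two conditions on switching that its proof uses tacitly. An example shows that none can be omitted. The same sum also shows that the error is bounded at all times, for all positive gains and without excitation.

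*Keywords*: finite excitation, time-varying parameters, I-DREM, contraction, error bounds.

## 1. INTRODUCTION

An estimator of drifting parameters should follow them while the data are informative, and should remain bounded when they are not. Direct laws, such as those of de Mathelin and Lozano (1999) and Gaudio et al. (2022), adjust the estimate without a local model of the drift. Indirect laws first replace the parameters by a polynomial on each short window; see Zhu and Pagilla (2006) and Na et al. (2015).

The law of Glushchenko and Lastochkin (2021), cited below as GL, is indirect. It combines dynamic regressor extension and mixing (DREM) of Aranovskiy et al. (2017) with the resetting integral filter of Glushchenko et al. (2021). Whenever the resulting scalar regressor is small, it switches to a gradient law with the σ-modification of Ioannou and Kokotovic (1984). Polynomial approximation was later also combined with DREM by Diget and Sloth (2023).

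The only proof of Theorem 1 of GL known to us is the original one. It introduces a Lyapunov function for each branch of the law and solves two forced differential inequalities. It then composes the two solutions and iterates the result over the windows. A second iteration treats the unexcited windows.

The aim of this paper is to shorten that argument. The switching depends on the data alone, so the estimate can be compared with copies of itself restarted at the true parameters. The disturbance cancels in the difference of two copies, and a restarted copy has no initial error. As a result, one quadratic form suffices, no forced differential inequality has to be solved, and both parts of the theorem are instances of one formula. That formula also contains the condition number of the gain matrix only once, whereas GL incur it on every window. This is why it gives boundedness for all gains.

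The tools are classical. Comparing two solutions is the viewpoint of contraction analysis (Lohmiller and Slotine (1998)), which Davydov et al. (2023) apply to tracking. The sum over restarted solutions is "Lady Windermere's fan" from numerical integration (Hairer et al. (1993)). Writing a regularizing term as extra measurements is familiar from ridge regression (Marquardt (1970)). The quadratic form is the first of the two used in GL. No result of these works is assumed below.

Section 2 fixes the problem. Section 3 states the theorem and its relation to the printed version, and Section 4 shows why the corrections are needed. The proofs are in the two appendices.

*1.1 Preliminaries*

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, $I$ is an identity matrix, and $\lambda_{min},\lambda_{max}$ are extreme eigenvalues. Signals are measurable, and differential relations hold almost everywhere. Formula (14) of GL is cited as GL-(14), and so on.

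**Definition 1.** *A bounded regressor $\varphi$ is finitely and continuously exciting (c-FE) on $[t_r^+;t_e]$ if, for some $\alpha_1>\alpha_2>0$ and $T_s>0$,*

$$\int_{t_r^+}^{t_e}\varphi\varphi^T d\tau\ge\alpha_1I,\qquad \int_t^{t+T_s}\varphi\varphi^T d\tau\ge\alpha_2I\quad\forall t\in[t_r^+;t_e).\tag{1}$$

By continuity, the second inequality also holds at $t=t_e$.

## 2. PROBLEM STATEMENT

The measured signals $y\in R^{1\times m}$ and $\omega\in R^{n\times m}$ are related by

$$y(t)=\Theta^T(t)\omega(t)+d(t),\tag{2}$$

where the parameters $\Theta\in R^n$ and the disturbance $d$ are unknown.

***Assumption 1.*** $\|\omega\|\le\omega_{max}$.

***Assumption 2.*** $\|\Theta\|\le\Theta_{max}$, $\|\dot\Theta\|\le\dot\Theta_{max}$ and $\|\ddot\Theta\|\le\ddot\Theta_{max}$.

***Assumption 3.*** $\|d\|\le d_{max}$.

Two properties of the GL estimator are to be proved: (**Goal 1**) an error bound on the excitation interval with explicit dependence on the design parameters; (**Goal 2**) boundedness of the error after that interval.

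## 3. MAIN RESULT

*3.1 Taylor-series-based approximation*

Fix a window length $T>0$, and put $t_i=t_r^++iT$ and $\Theta_i=\Theta(t_i)$. Let $\Delta_{1max}$ be any bound on the increments $\|\Theta_i-\Theta_{i-1}\|$. On window $i$, that is, on $[t_i;t_{i+1})$, Taylor's formula gives

$$y=\theta_i^T\overline\omega+\varepsilon,\qquad \theta_i=\begin{bmatrix}\Theta_i\\ \dot\Theta(t_i)\end{bmatrix},\qquad \overline\omega=\begin{bmatrix}\omega\\ (t-t_i)\omega\end{bmatrix},\tag{3}$$

where

$$\|\varepsilon\|\le\varepsilon_{max}:=d_{max}+\tfrac12T^2\ddot\Theta_{max}\omega_{max},\qquad \|\overline\omega\|^2\le\delta:=(1+T^2)\omega_{max}^2 .$$

***Assumption 4.*** *Along with $\omega$, the extended regressor $\overline\omega$ is c-FE on $[t_r^+;t_e]$, with $T_s<T$.*

The windows that meet this interval have indices $0\le k\le k_{max}:=\lfloor(t_e-t_r^+)/T\rfloor$.

*3.2 I-DREM procedure*

For $\beta>0$ and $t\in[t_i;t_{i+1})$, define

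$$\begin{gathered}\omega_f=\int_{t_i}^te^{-\beta(\tau-t_i)}\overline\omega\,\overline\omega^Td\tau,\qquad y_f=\int_{t_i}^te^{-\beta(\tau-t_i)}\overline\omega\,y^Td\tau,\\ \Omega=\det\omega_f,\qquad \Upsilon=[I,\ 0]\,\mathrm{adj}(\omega_f)\,y_f\in R^n .\end{gathered}\tag{4}$$

Then $\Upsilon=\Omega\Theta_i+\mu$, where $\mu=[I,\ 0]\,\mathrm{adj}(\omega_f)(y_f-\omega_f\theta_i)$. By (3), $\|y_f-\omega_f\theta_i\|\le\sqrt\delta\,\varepsilon_{max}/\beta$ and $\|\omega_f\|\le\delta\min\{T,1/\beta\}$. Diagonalizing $\omega_f$ shows that $\|\mathrm{adj}(\omega_f)\|\le\|\omega_f\|^{2n-1}$. Hence

$$\|\mu\|\le\mu_{max}:=C/\beta^2,\qquad C=(\delta T)^{2n-2}\delta^{3/2}\varepsilon_{max}.\tag{5}$$

The error estimates below remain valid with any other upper bound on $\|\mu\|$ in place of $\mu_{max}$.

For $\gamma_0,\sigma,\kappa>0$ and $\Gamma=\Gamma^T>0$, the estimation law of GL is

$$\dot{\hat\Theta}=\begin{cases}-\gamma_0(\hat\Theta-\Upsilon/\Omega),&\Omega\ge\kappa,\\ -\Gamma\omega(\omega^T\hat\Theta-y^T)-\sigma\Gamma\hat\Theta,&\Omega<\kappa .\end{cases}\tag{6}$$

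This is a linear equation with bounded coefficients, so every initial condition gives a unique solution for all later times.

Within a window, $\omega_f$ grows continuously from zero in the positive semidefinite order. Thus $\Omega$ is continuous and nondecreasing there, and there is a *switching instant* $s_i\in(t_i;t_{i+1}]$ with $\Omega<\kappa$ on $[t_i;s_i)$ and $\Omega\ge\kappa$ on $[s_i;t_{i+1})$.

We use the constants $a_1,\eta,b_1$ of GL and two auxiliary ones:

$$\begin{gathered}a_1=\sqrt{\frac{\lambda_{max}(\Gamma^{-1})}{\lambda_{min}(\Gamma^{-1})}},\qquad \eta=\frac{\sigma}{2\lambda_{max}(\Gamma^{-1})},\qquad b_1=\frac{a_1r_{max}}{\sqrt\sigma},\\ r_{max}=d_{max}+T\dot\Theta_{max}\omega_{max}+\sqrt\sigma\,\Theta_{max},\qquad b_2=\max\{b_1,\ \mu_{max}/\kappa\}.\end{gathered}\tag{7}$$

**Proposition 1.** *Let Assumptions 1–3 hold. Put $\nu(t)=\gamma_0$ if $\Omega(t)\ge\kappa$, and $\nu(t)=2\eta$ otherwise.*

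1) *Any two solutions $x,x'$ of (6) satisfy, for $t\ge s$,*

$$\|x(t)-x'(t)\|\le a_1e^{-\int_s^t\nu\,d\tau}\|x(s)-x'(s)\|.\tag{8}$$

2) *Let $x_i$ be the solution of (6) with $x_i(t_i)=\Theta_i$, and let $\ell_i(t)=\|x_i(t)-\Theta_i\|$. Then $\ell_i\le b_1$ on $[t_i;s_i]$, and for $s_i\le s<t\le t_{i+1}$,*

$$\ell_i(t)\le e^{-\gamma_0(t-s)}\ell_i(s)+\left(1-e^{-\gamma_0(t-s)}\right)\frac{\mu_{max}}{\Omega(s)}.\tag{9}$$

*In particular, $\ell_i\le b_2$ on $[t_i;t_{i+1}]$.*

*Appendix A contains the proof.*

Excitation serves only to ensure that the law switches. Assumption 4 gives $\omega_f(t_k+T_s)\ge e^{-\beta T}\alpha_2I$ for $k\le k_{max}$, so there are instants $T_{0k}\in(t_k;t_{k+1})$ with $\Omega(T_{0k})>0$. Fix such instants and let $0<\kappa\le\min_k\Omega(T_{0k})$, which includes the thresholds allowed in GL. Then $s_k\le T_{0k}$. The remaining constants of GL are

$$\begin{gathered}a=a_1e^{-\eta(T_{0k}-t_k)},\qquad \Delta T=\tfrac12(t_{k+1}-T_{0k}),\\ q=\max_{k\le k_{max}}ae^{-\gamma_0\Delta T},\qquad b=\max_{k\le k_{max}}\left(e^{-\gamma_0\Delta T}b_1+\frac{\mu_{max}}{\Omega(T_{0k})}\right).\end{gathered}\tag{10}$$

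GL suppress the dependence on $k$, and the maxima make it explicit. Their proof treats $T_{0k}$ as the switching instant. We allow later instants too, and require for each $k\le k_{max}$ that

$$T_{0k}=s_k\qquad\text{or}\qquad\left(\gamma_0\ge\eta\ \text{ and }\ b_1e^{\gamma_0\Delta T}\ge\mu_{max}/\kappa\right).\tag{11}$$

This does not restrict the estimator. Indeed, $\Omega(s_k)=\kappa$, so the choice $T_{0k}=s_k$ is always available.

As in GL, the error on window $i$ is measured with the last estimate of that window:

$$\tilde\Theta(t)=\hat\Theta(t_{i+1})-\Theta(t),\qquad t\in[t_i;t_{i+1}).$$

We also write $E_i=\|\hat\Theta(t_i)-\Theta_i\|$.

**Theorem 1.** *Let Assumptions 1–4 hold and $0<\kappa\le\min_k\Omega(T_{0k})$. Then the law (6) has the following properties.*

(a) *If (11) holds, then on every window $k\le k_{max}$*

$$\|\tilde\Theta\|\le q^{k+1}E_0+\Delta_{1max}\sum_{j=1}^kq^j+b\sum_{j=0}^kq^j+\dot\Theta_{max}T.\tag{12}$$

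*If also $q<1$, then*

$$\|\tilde\Theta\|\le q^{k+1}E_0+R,\qquad R=\frac{q\Delta_{1max}+b}{1-q}+\dot\Theta_{max}T.\tag{13}$$

*The bound $R$ is nonincreasing in $\gamma_0$, and*

$$\lim_{\gamma_0\to\infty}R=\frac{C}{\min_k\beta^2\Omega(T_{0k})}+\dot\Theta_{max}T.$$

*With its other arguments held fixed, including $a$ and $\Delta T$, the expression $R$ is nondecreasing in $T$ and nonincreasing in each product $\beta^2\Omega(T_{0k})$.*

(b) *Let $\Omega<\kappa$ throughout the windows $N,\dots,N+i$. Put $\rho_1=a_1e^{-\eta T}$ and $\rho=ae^{-\eta T}$, with any of the values of $a$ in (10). Then on window $N+i$*

$$\|\tilde\Theta\|\le\rho_1^{i+1}E_N+\rho_1\Delta_{1max}\sum_{j=0}^{i-1}\rho^j+b_1\sum_{j=0}^i\rho^j+\dot\Theta_{max}T.\tag{14}$$

(c) *Put $\nu_0=\min\{\gamma_0,2\eta\}$. Under Assumptions 1–3 alone, for any $\kappa>0$ and all $t\ge t_r^+$,*

$$\|\hat\Theta(t)-\Theta(t)\|\le a_1e^{-\nu_0(t-t_r^+)}E_0+\frac{a_1(b_2+\Delta_{1max})}{1-e^{-\nu_0T}}+b_2+\dot\Theta_{max}T.\tag{15}$$

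*Appendix B contains the proof.*

**Remark 1.** Inequality (12) is GL-(14), and $R$ is the limit bound GL-(15). Inequality (14) is GL-(16), with the counter and the initial error taken from the first unexcited window. The weight in (4) restarts on each window, as GL-(A1) requires. Beyond these conventions, the statement differs from the printed one in four places.

1. The constant (5) replaces GL-(A7), which treats the adjugate as homogeneous of degree one.
2. Condition (11) is stated. GL use its first alternative when deriving GL-(B1).
3. The condition $q<1$ means $\gamma_0>\Delta T^{-1}\ln a$ for every $k$. GL print $\ln(1/a)$, but use $q<1$.
4. Part (b) assumes $\Omega<\kappa$. The proof in GL uses the stronger property $\Omega=0$ after $t_e$, which does not follow from (1).

Part (c) is additional. It achieves **Goal 2** even when $\rho_1>1$, where the right-hand side of (14) can grow without bound.

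## 4. ANALYTICAL EXAMPLE

This section is not used in the proof. It shows that the theorem fails if any one of the four corrections is dropped.

Take $n=m=2$, $\Theta\equiv0$, $\omega=cI$ and $d=v^T\omega$, with constants $c>0$ and $v\in R^2$. Use the smallest bounds in Assumptions 1–3, and $\Delta_{1max}=0$. Assumption 4 holds because $1$ and $t-t_i$ are linearly independent on every subinterval of a window.

All windows are alike. Inside each of them $\Omega$ is positive and proportional to $c^8$, and $\mu=\Upsilon=\Omega v$. The first branch of (6) is therefore $\dot{\hat\Theta}=-\gamma_0(\hat\Theta-v)$. By (15), $\hat\Theta$ is bounded uniformly for large $\gamma_0$, so $\hat\Theta(t_{i+1})\to v$ as $\gamma_0\to\infty$. Except in item 2, take $T_{0k}=s_k$.

1. Let $v\ne0$ and let $\kappa$ be proportional to $c^8$. The expression GL-(A7) is proportional to $c^4$. With it in place of (5), letting $\gamma_0\to\infty$ in (12) would give $\|v\|=O(c^{-4})$, which fails for large $c$.

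2. Let $v=0$, $\Gamma=I$ and $E_0>0$, so that $b=0$. Fix $T_{0k}=t_k+h$ with $0<h<T$. As $\kappa,\gamma_0\to0$, we have $s_0\to t_0$, and the error on window $0$ tends to $E_0$. The right-hand side of (12) tends to $e^{-\eta h}E_0<E_0$. Thus (11) cannot be dropped.

3. Let $v\ne0$ and $a_1>1$, and take $\sigma$ so small that $a>1$. Every $\gamma_0>0$ then satisfies the printed gain condition, but small $\gamma_0$ gives $q>1$ and $R<0$.

4. Let $v\ne0$ and $\Gamma=I$. Here the excitation continues after $t_e$. Inequality (14) with $N=k_{max}+1$, $i=0$ and $\gamma_0\to\infty$ would give $\|v\|\le(e^{-\sigma T/2}+c/\sqrt\sigma)\|v\|$, which fails for large $\sigma$.

The example also explains why the dependence on $T$ and $\beta^2\Omega(T_{0k})$ is stated one argument at a time, as in GL-(B8). Changing $T$ or $\beta$ also changes $\Omega$, and here the high-gain error equals $\|v\|$ whatever their values.

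## 5. CONCLUSION

With the corrections of Remark 1, both error bounds of GL follow from one telescoping sum over solutions restarted at the true parameters. The sum uses only contraction of the law and a one-window estimate with zero initial error. Under Assumptions 1–3 it also bounds the error at all times, whether or not the regressor is exciting.

## Appendix A. Proof of Proposition 1

Put $V(z)=z^T\Gamma^{-1}z$ and $\psi=[\omega,\ \sqrt\sigma I]$. The second branch of (6) reads $\dot x=-\Gamma\psi\left(\psi^Tx-[y,\ 0]^T\right)$, and

$$\|\psi^Tz\|^2\ge\sigma\|z\|^2\ge2\eta V(z).\tag{A1}$$

1) All solutions switch at the same instants. Hence $z=x-x'$ obeys $\dot z=-\gamma_0z$ on the first branch and $\dot z=-\Gamma\psi\psi^Tz$ on the second. In both cases $\dot V\le-2\nu V$. Integrating and comparing $V$ with $\|z\|^2$ gives (8).

2) Let $z=x_i-\Theta_i$. On $[t_i;s_i)$ we have $\dot z=-\Gamma\psi(\psi^Tz-r)$, where $r=[y-\Theta_i^T\omega,\ -\sqrt\sigma\,\Theta_i^T]^T$. By (2), $\|r\|\le r_{max}$, so

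$$\dot V\le-2\|\psi^Tz\|\left(\|\psi^Tz\|-r_{max}\right).$$

By (A1), $V$ decreases whenever $2\eta V>r_{max}^2$. Since $V$ starts at zero, $2\eta V\le r_{max}^2$ throughout $[t_i;s_i]$. This gives $\|z\|\le b_1$.

On $[s_i;t_{i+1})$ we have $\dot z=-\gamma_0z+\gamma_0\mu/\Omega$. As $\Omega$ is nondecreasing, variation of constants gives (9). For $s=s_i$, the right-hand side of (9) is a convex combination of two numbers not exceeding $b_2$. ∎

## Appendix B. Proof of Theorem 1

For $t\in[t_k;t_{k+1}]$, write

$$\hat\Theta-\Theta_k=(\hat\Theta-x_0)+\sum_{j=1}^k(x_{j-1}-x_j)+(x_k-\Theta_k).\tag{B1}$$

The first difference has norm $E_0$ at $t_0$. The difference $x_{j-1}-x_j$ has norm at most $\ell_{j-1}(t_j)+\Delta_{1max}$ at $t_j$. From those instants on, each decays according to (8). Also, $\|\Theta(t)-\Theta_k\|\le\dot\Theta_{max}T$ on window $k$.

Suppose that $\exp\left(-\int_{t_j}^{t_{j+1}}\nu\,d\tau\right)\le p$ and $\ell_j(t_{j+1})\le B$ for $j=0,\dots,k$. Evaluating (B1) at $t_{k+1}$ gives, on window $k$,

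$$\|\tilde\Theta\|\le a_1p^{k+1}E_0+(B+\Delta_{1max})\sum_{j=1}^ka_1p^j+B+\dot\Theta_{max}T.\tag{B2}$$

Since $a_1\ge1$, we have $a_1p^j\le(a_1p)^j$ for $j\ge1$. It remains to choose $p$ and $B$.

(a) Under either alternative in (11), $\nu\ge\eta$ on $[t_k;T_{0k})$, and Proposition 1 gives $\ell_k(T_{0k})\le b_1e^{\gamma_0\Delta T}$. The rest of the window has length $2\Delta T$, and $\nu=\gamma_0$ there. So we may take $p=q/a_1$ and, by (9) with $s=T_{0k}$, $B=b$. Then (B2) gives (12), and summing the geometric series gives (13).

Neither $\Omega$ nor $T_{0k}$ depends on $\gamma_0$. As $\gamma_0\to\infty$, therefore, $q$ decreases to $0$ and $b$ decreases to $C/\min_k\beta^2\Omega(T_{0k})$. The assertions about $R$ follow from (5) and (10), since $R$ is nondecreasing in $q$ and $b$, while $b_1$ and $C$ are nondecreasing in $T$.

(b) Number the windows starting from $N$. On each of them $s_j=t_{j+1}$, so we may take $p=e^{-2\eta T}$ and $B=b_1$. From $a_1e^{-\eta T}\le a\le a_1$ we get $a_1p\le\rho\le\rho_1$, and (B2) gives (14).

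(c) In all cases $\nu\ge\nu_0$, and $\ell_j\le b_2$ on $[t_j;t_{j+1}]$. Evaluate (B1) at the given $t\in[t_k;t_{k+1}]$. The first term has norm at most $a_1e^{-\nu_0(t-t_0)}E_0$, and the last at most $b_2$. The $j$-th term of the sum has norm at most $a_1e^{-\nu_0(k-j)T}(b_2+\Delta_{1max})$. Adding these bounds and $\dot\Theta_{max}T$ gives (15). ∎
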